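\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,mathdots}
\usepackage{geometry}
\usepackage[T1]{fontenc}

\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\length}{length}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\journal{}

\begin{document}

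\begin{frontmatter}

\title{On finite rank Hankel matrices over division rings\\ and the failure of the Skolem--Mahler--Lech theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Over a field of characteristic zero, or over the quaternions, the vanishing anti-diagonals of an infinite Hankel matrix of finite rank form an eventually periodic set. We show that this statement, the Skolem--Mahler--Lech theorem, is false for general division rings of characteristic zero. In every characteristic, every lacunary set of positive integers is the exact zero set of a linear recurrence sequence over some division ring. More generally, arbitrary values from a field, prescribed on a lacunary set of anti-diagonals, can be completed to a Hankel matrix of finite rank over a suitable division ring. Rank three suffices when the ratios of consecutive indices exceed three, and for other ratios our rank bound is optimal up to a factor of two. The proof constructs a division ring from a field that satisfies a product formula with integer weights.
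\end{abstract}

\end{frontmatter}

\section{Introduction}

Hankel matrices of finite rank and linear recurrence relations (LRRs) describe the same sequences, and both descriptions are used in system theory, signal processing and number theory. For a sequence $h=\{h_n\}_{n\geq1}$ in a division ring $\bbD$, the matrix
\begin{equation}\label{eq:hankel}
\bfH_\infty=\begin{bmatrix}
h_1&h_2&h_3&\cdots\\
h_2&h_3&\iddots&\\
h_3&\iddots&&\\
\vdots&&&\ddots
\end{bmatrix}
\end{equation}
has rank at most $S$ exactly when $h$ satisfies an LRR of order $S$ with coefficients in $\bbD$. Its vanishing anti-diagonals are indexed by the \emph{zero set} $\calZ(h)=\{n\geq1\mid h_n=0\}$. In the commutative case, the basic result on this set is the following.

\begin{theorem}[Skolem--Mahler--Lech, see \cite{lech} or {\cite[Theorem~1.1]{derksen}}]\label{thm:sml}
If $\bbD$ is a field of characteristic zero and $\bfH_\infty$ has finite rank, then $\calZ(h)$ is the union of a finite set and finitely many infinite arithmetic progressions.
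\end{theorem}

Lech observed that in characteristic $p$ the sequence $(1+x)^n-x^n-1$ vanishes exactly at the powers of $p$. Derksen \cite[Theorem~1.8]{derksen} proved that all zero sets over fields of characteristic $p$ are built from finite sets, arithmetic progressions and linear combinations of powers of $p$. In particular, only countably many sets occur as zero sets over fields.

Flores, Flamant and Le Bihan \cite{ffl} recently showed that the algebraic theory of Hankel matrices carries over to the quaternions $\bbH$: Kronecker's theorem holds, left and right ranks agree, and left and right LRRs generate the same sequences. This raises the question of whether the arithmetic theory also does without commutativity. The known results are positive. Theorem~\ref{thm:sml} holds over $\bbH$. It is proved in \cite{nsml} for finite-dimensional algebras in characteristic zero and for right discrete valuation rings of characteristic zero with finite residue field, even for a class of skew recurrences. Related questions over division algebras are studied in \cite{cv,huang}. We know of no earlier result that decides the case of an arbitrary division ring of characteristic zero.

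We show that the theorem fails in that case. For $q>1$, call a finite or infinite set $Z=\{n_1<n_2<\cdots\}$ of positive integers \emph{$q$-lacunary} if $n_{j+1}>qn_j$ for all $j$, and \emph{lacunary} if this holds for some $q>1$. Let $Z$ be $q$-lacunary, and let $\beta_1,\beta_2,\ldots$ be arbitrary elements of an infinite field $\bbK$. Theorem~\ref{thm:main} provides a division ring $\bbD$, with $\bbK$ in its center, and a sequence $h$ in $\bbD$ such that
\begin{equation*}
\rank(\bfH_\infty)\leq 2+\left\lceil\frac{2}{q-1}\right\rceil,\qquad
h_{n_j}=\beta_j\ \text{ for all }j,\qquad h_n\notin\bbK\ \text{ for }n\notin Z.
\end{equation*}
Thus every lacunary set is a zero set, and uncountably many zero sets already occur in rank three. For instance, some division ring of characteristic zero contains elements $a,b$ such that, for $n\geq1$,
\begin{equation}\label{eq:dream}
(a+b)^n=a^n+b^n\quad\Longleftrightarrow\quad n\in\{1,4,16,64,\ldots\}.
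\end{equation}
Proposition~\ref{prop:sharp} shows that three is the smallest rank for which Theorem~\ref{thm:sml} can fail, that the rank bound is optimal up to a factor of two, and that the ratios $n_{j+1}/n_j$ cannot be allowed to tend to one.

The difficulty is to impose infinitely many relations on finitely many elements while remaining inside a division ring. We do so by attaching a division ring to a commutative field with a product formula (Theorems~\ref{thm:division} and~\ref{thm:relations}). The problem then reduces to an inequality between the degree of a polynomial and its order of vanishing along a monomial curve. The division ring is obtained by inverting morphisms between vector bundles. The closest construction we know is Le Bras's description \cite[\S7.3]{lebras} of Colmez's division algebra \cite{colmez} through sheaves on the Fargues--Fontaine curve; see also \cite{djl}.

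Section~\ref{sec:prelim} recalls what is needed on Hankel matrices and vector bundles. Section~\ref{sec:division} constructs the division ring, and Section~\ref{sec:hankel} proves the main results. Section~\ref{sec:discussion} contains comments and open questions.

\section{Preliminaries}\label{sec:prelim}

The left (respectively right) rank of a matrix over $\bbD$ is the dimension of the left (respectively right) span of its columns. The right rank is also the dimension of the left span of the rows. Since $\bfH_\infty$ is symmetric, its two ranks agree, as noted in \cite{ffl} for $\bbD=\bbH$, and we write $\rank(\bfH_\infty)$. A left LRR of order $S$ is a relation
\begin{equation*}
h_{n+S}=\mu_Sh_{n+S-1}+\cdots+\mu_1h_n\qquad(n\geq1)
\end{equation*}
with $\mu_1,\ldots,\mu_S\in\bbD$. In a right LRR the coefficients stand on the right. The next lemma is proved as over a field.

\begin{lemma}\label{lem:krylov}
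The sequence $h$ satisfies a left (equivalently, a right) LRR of order $S$ if and only if $\rank(\bfH_\infty)\leq S$. In that case, if $\calZ(h)$ contains $e,e+d,\ldots,e+(S-1)d$ with $d\geq1$, then it contains $e+jd$ for all $j\geq0$.
\end{lemma}
\begin{proof}
An LRR of order $S$ expresses all columns in terms of the first $S$. Conversely, suppose that the rank is at most $S$. The columns $\bfh_e,\bfh_{e+d},\bfh_{e+2d},\ldots$ are the successive images of $\bfh_e$ under the shift by $d$, which is left linear. Once one of them lies in the left span of its predecessors, all later ones lie in that span too. Hence they all lie in the left span of the first $S$. The case $e=d=1$ gives a left LRR, and reading the first entries gives the assertion on zeros. The right case is symmetric.
\end{proof}

In particular, if $\gamma_1,\ldots,\gamma_S$ are central and $\lambda_1,\ldots,\lambda_S\in\bbD$, then the sequence
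\begin{equation}\label{eq:powersum}
h_n=\gamma_1\lambda_1^n+\cdots+\gamma_S\lambda_S^n
\end{equation}
has $\rank(\bfH_\infty)\leq S$, because every column lies in the left span of the $S$ vectors $[\lambda_s^n]_{n\geq1}$.

The remaining notions are commutative. They are the discrete case of the formalism of adelic curves \cite{cm}, with the additional requirement that the weights be integers.

\begin{definition}\label{def:weighted}
A \emph{weighted field} over $\bbK$ is a field $\bbE\supset\bbK$ with a family of surjective valuations $v:\bbE^*\to\bbZ$, trivial on $\bbK^*$ and called \emph{places}, and with integer \emph{weights} $w_v\geq1$. For every $f\in\bbE^*$, we require that $v(f)=0$ for all but finitely many $v$ and that
\begin{equation}\label{eq:product}
\sum_v w_v\,v(f)=0.
\end{equation}
\end{definition}

We denote by $O_v$ the valuation ring of $v$, by $\kappa_v$ its residue field, and by $\bar f\in\kappa_v$ the residue of $f\in O_v$. An $O_v$-lattice in a finite-dimensional $\bbE$-vector space is the $O_v$-span of a basis.

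\begin{definition}
A \emph{bundle} $\calV$ is a finite-dimensional $\bbE$-vector space $V$ with an $O_v$-lattice $\calV_v\subset V$ for each place $v$, such that one (hence every) basis of $V$ spans $\calV_v$ for all but finitely many $v$. A \emph{morphism} $\phi:\calV\to\calW$ is an $\bbE$-linear map such that $\phi(\calV_v)\subset\calW_v$ for all $v$.
\end{definition}

Morphisms from $\calV$ to $\calW$ form a $\bbK$-vector space. The words surjective and bijective refer to the underlying $\bbE$-linear map. Fix a basis of $V$, and let the columns of $\bfG_v$ be the coordinates of a basis of $\calV_v$. The \emph{degree} of $\calV$ is the integer
\begin{equation*}
\deg\calV=-\sum_v w_v\,v(\det\bfG_v).
\end{equation*}
By \eqref{eq:product}, it does not depend on the bases. The zero bundle has degree $0$.

A subspace $V'\subset V$ is always given the lattices $V'\cap\calV_v$, and is then called a subbundle $\calV'$. The quotient $V/V'$ is given the images of the $\calV_v$. Since $V'\cap\calV_v$ is a direct summand of $\calV_v$, the matrices $\bfG_v$ can be chosen block triangular. Therefore
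\begin{equation}\label{eq:additive}
\deg\calV=\deg\calV'+\deg(\calV/\calV').
\end{equation}
For a bijective morphism $\phi:\calV\to\calW$, the definition gives
\begin{equation}\label{eq:monotone}
\deg\calW-\deg\calV=\sum_v w_v\length_{O_v}\bigl(\calW_v/\phi(\calV_v)\bigr)\geq0.
\end{equation}

For a finite formal sum of places $\Delta=\sum_v d_v[v]$, let $\calO(\Delta)$ be the space $\bbE$ with the lattices $\{f\mid v(f)\geq-d_v\}$. Its degree is $\sum_v w_vd_v$. Finally, for $\xi\in\kappa_v$, put
\begin{equation*}
\Lambda_v(\xi)=\{(f,g)\in O_v^2\mid \bar g=\xi\bar f\}.
\end{equation*}
This lattice has colength one in $O_v^2$. By \eqref{eq:monotone}, replacing $O_v^2$ by $\Lambda_v(\xi)$ in a bundle lowers the degree by $w_v$.

\section{A division ring attached to a product formula}\label{sec:division}

Throughout this section, $\bbE$ is a weighted field over $\bbK$ with a distinguished place $v_\infty$ of weight one. We abbreviate $\calO(d[v_\infty])$ to $\calO(d)$.

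\begin{definition}
A bundle is \emph{minimal} if it has degree $1$ and all its proper subbundles have degree at most $0$.
\end{definition}

These are the stable bundles of degree one, and $\calO(1)$ is an example. We show that morphisms between minimal bundles behave like the elements of an Ore domain.

\begin{lemma}\label{lem:quotient}
Let $\calU$ be minimal and let $\phi:\calU\to\calW$ be a nonzero morphism. Then the subbundle $\phi(U)$ of $\calW$ has degree at least $1$. If its degree is $1$, then $\phi(\calU_v)=\phi(U)\cap\calW_v$ for all $v$. Consequently:
\begin{enumerate}
\item every morphism from a minimal bundle to a bundle $\calO(\Delta)$ of degree $0$ is zero;
\item a nonzero morphism between minimal bundles is surjective, so a composition of such morphisms is nonzero.
\end{enumerate}
\end{lemma}
\begin{proof}
The kernel of $\phi$ is a proper subbundle, so $\deg(\calU/\ker\phi)\geq1$ by \eqref{eq:additive}. The first two assertions follow from \eqref{eq:monotone} for the bijective morphism $\calU/\ker\phi\to\phi(U)$. Items 1 and 2 follow from the first assertion.
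\end{proof}

The next lemma is where the integrality of the weights is used.

\begin{lemma}\label{lem:extract}
Let $\pi:\calV\to\calW$ be a morphism with $\calW$ minimal and $\deg\calV\geq1$. Suppose that every subbundle of $\ker\pi$ has degree at most $0$. Then $\calV$ has a minimal subbundle on which $\pi$ is nonzero.
\end{lemma}
\begin{proof}
For every subbundle $\calV'$ of $\calV$, equations \eqref{eq:additive} and \eqref{eq:monotone} give
\begin{equation*}
\deg\calV'\leq\deg(V'\cap\ker\pi)+\deg\pi(V')\leq0+1.
\end{equation*}
Among the subbundles of positive degree, choose one of smallest dimension. Its degree is an integer, hence equals $1$. It is therefore minimal, and it is not contained in $\ker\pi$.
\end{proof}

\begin{lemma}[Ore condition]\label{lem:ore}
Let $\phi:\calU\to\calW$ and $\psi:\calU'\to\calW$ be morphisms of minimal bundles, with $\psi\neq0$. There exist a minimal bundle $\calU''$ and morphisms $\alpha:\calU''\to\calU$ and $\alpha':\calU''\to\calU'$ such that $\alpha\neq0$ and $\phi\alpha=\psi\alpha'$.
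\end{lemma}
\begin{proof}
Let $\calV$ be the kernel of the surjective morphism $(\phi,-\psi):\calU\oplus\calU'\to\calW$. By \eqref{eq:additive} and \eqref{eq:monotone}, $\deg\calV\geq2-1=1$. The kernel of the projection $\calV\to\calU$ is the proper subbundle $\ker\psi$ of $\calU'$, so all its subbundles have degree at most $0$. Let $\calU''\subset\calV$ be given by Lemma~\ref{lem:extract}, and let $\alpha,\alpha'$ be the two projections.
\end{proof}

We now invert all nonzero morphisms between minimal bundles. These morphisms contain the identities, are closed under composition, can be cancelled (Lemma~\ref{lem:quotient}) and satisfy the Ore condition. They thus admit a calculus of right fractions. By the standard theory (\cite[Chapter~I]{gz}, \cite[Tag~05QD]{stacks}), the localized category has the following properties:
\begin{itemize}
\item it is preadditive, and the localization functor is additive;
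\item each of its morphisms has the form $\tau\sigma^{-1}$, where $\sigma\neq0$ and $\tau$ are morphisms of minimal bundles with the same source;
\item $\tau\sigma^{-1}=0$ if and only if $\tau\alpha=0$ for some $\alpha\neq0$, which here means that $\tau=0$.
\end{itemize}
Let $\bbD$ be the endomorphism ring of $\calO(1)$ in the localized category. Its elements are the fractions $\tau\sigma^{-1}$ with $\sigma,\tau:\calU\to\calO(1)$, where $\calU$ is minimal and $\sigma\neq0$. We have $\tau\sigma^{-1}=(\tau\alpha)(\sigma\alpha)^{-1}$ for $\alpha\neq0$. By Lemma~\ref{lem:ore}, finitely many fractions can be brought to a common denominator in this way.

\begin{theorem}\label{thm:division}
The ring $\bbD$ is a division ring with $\bbK$ in its center. For every place $v\neq v_\infty$ of weight one, there is an embedding of $\bbK$-algebras $\iota_v:\kappa_v\to\bbD$.
\end{theorem}
\begin{proof}
The identity of $\bbD$ is nonzero, and a nonzero element $\tau\sigma^{-1}$ has the inverse $\sigma\tau^{-1}$. Scalars from $\bbK$ commute with all morphisms and hence with their inverses. This proves the first assertion.

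Let $\xi\in\kappa_v$. For linear forms $\sigma,\tau$ on $U$ that map $\calU_v$ into $O_v$, write
\begin{equation*}
\tau\equiv_v\xi\sigma\qquad\text{if}\qquad\overline{\tau(u)}=\xi\,\overline{\sigma(u)}\ \text{ for all }u\in\calU_v.
\end{equation*}
This relation is preserved by composition with a morphism into $\calU$. Say that a pair of morphisms $\sigma,\tau:\calU\to\calO(1)$ \emph{represents} $\xi$ if $\calU$ is minimal, $\sigma\neq0$ and $\tau\equiv_v\xi\sigma$. We define $\iota_v(\xi)=\tau\sigma^{-1}$ for any such pair.

To see that a pair exists, let $\calV$ be $\calO(1)\oplus\calO(1)$ with its lattice at $v$ replaced by $\Lambda_v(\xi)$. Then $\deg\calV=1$. The kernel of the first projection $\calV\to\calO(1)$ is $\calO([v_\infty]-[v])$, of degree $0$. Lemma~\ref{lem:extract} gives a minimal subbundle, and the two projections restricted to it represent $\xi$.

Two pairs representing $\xi$ can be brought to a common denominator, say $(\sigma,\tau)$ and $(\sigma,\tau')$. Then $\tau-\tau'$ is a morphism to $\calO([v_\infty]-[v])$, so it vanishes by Lemma~\ref{lem:quotient}. Thus $\iota_v$ is well defined. Common denominators also show that $\iota_v$ is additive. The pair $(\mathrm{id},\xi\,\mathrm{id})$ shows that $\iota_v(\xi)=\xi$ for $\xi\in\bbK$.

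Finally, let $(\sigma,\tau)$ represent $\xi$ and let $(\sigma',\tau')$ represent $\xi'$. By Lemma~\ref{lem:ore}, $\tau'\alpha=\sigma\alpha'$ for some $\alpha\neq0$ and some $\alpha'$. Then
\begin{equation*}
\tau\sigma^{-1}\tau'\sigma'^{-1}=(\tau\alpha')(\sigma'\alpha)^{-1}
\qquad\text{and}\qquad
\tau\alpha'\equiv_v\xi\,\sigma\alpha'=\xi\,\tau'\alpha\equiv_v\xi\xi'\,\sigma'\alpha.
\end{equation*}
Hence $\iota_v(\xi)\iota_v(\xi')=\iota_v(\xi\xi')$. As $\kappa_v$ is a field, $\iota_v$ is injective.
\end{proof}

Residues at different places can now be added in $\bbD$. Let $x_1,\ldots,x_S\in\bbK$ be distinct, with $S\geq2$, and put
\begin{equation}\label{eq:rho}
\rho_s=\prod_{s'\neq s}(x_s-x_{s'}).
\end{equation}
By Lagrange interpolation, scalars $\xi_1,\ldots,\xi_S$ satisfy $\sum_s\rho_s^{-1}\xi_s=0$ exactly when they are the values at $x_1,\ldots,x_S$ of a polynomial of degree at most $S-2$. The same criterion holds for residues.

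\begin{theorem}\label{thm:relations}
Let $x\in\bbE$, and let $v_1,\ldots,v_S,v_\infty$ be distinct places of weight one. Suppose that each $x-x_s$ has valuation $1$ at $v_s$, valuation $-1$ at $v_\infty$, and valuation $0$ at all other places. For $\xi_s\in\kappa_{v_s}$, $1\leq s\leq S$, the following are equivalent:
\begin{enumerate}
\item $\sum_{s=1}^S\rho_s^{-1}\iota_{v_s}(\xi_s)=0$ in $\bbD$;
\item there exists $f\in\bbE$ with $v(f)\geq0$ for all $v\neq v_\infty$ and $v_\infty(f)\geq-(S-2)$, whose residue at $v_s$ is $\xi_s$ for every $s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose pairs $(\sigma,\tau_s)$ on a minimal bundle $\calU$, with a common denominator $\sigma$, that represent the $\xi_s$. Put
\begin{equation*}
\tau=\sum_{s=1}^S\rho_s^{-1}\tau_s,\qquad
T=\sum_{s=1}^S\rho_s^{-1}\Bigl(\prod_{s'\neq s}(x-x_{s'})\Bigr)\tau_s.
\end{equation*}
Statement 1 means that $\tau=0$. The linear form $T$ is a morphism $\calU\to\calO(S)$, and $T\equiv_{v_s}\xi_s\sigma$ for all $s$. Moreover, $T-x^{S-1}\tau$ is a combination of the $\tau_s$ whose coefficients are polynomials in $x$ of degree at most $S-2$. Hence
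\begin{equation}\label{eq:leading}
T-x^{S-1}\tau\ \text{ is a morphism }\ \calU\to\calO(S-1).
\end{equation}

Assume statement 2. Then $f\sigma$ is a morphism to $\calO(S-1)$, and $T-f\sigma$ is a morphism to $\calO(S[v_\infty]-[v_1]-\cdots-[v_S])$. The latter bundle has degree $0$, so $T=f\sigma$ by Lemma~\ref{lem:quotient}. By \eqref{eq:leading}, $x^{S-1}\tau$ is a morphism to $\calO(S-1)$. Since $v_\infty(x)=-1$, this gives $\tau(\calU_{v_\infty})\subset O_{v_\infty}$. Thus $\tau$ is a morphism to $\calO(0)$, and $\tau=0$.

Conversely, assume $\tau=0$. By \eqref{eq:leading}, $T$ is a morphism to $\calO(S-1)$. Let $\calV$ be $\calO(1)\oplus\calO(S-1)$ with its lattice at each $v_s$ replaced by $\Lambda_{v_s}(\xi_s)$. Then $\deg\calV=0$, and $(\sigma,T):\calU\to\calV$ is a nonzero morphism. By Lemma~\ref{lem:quotient} it is not surjective, so $T=f\sigma$ for some $f\in\bbE$. By the same lemma, $\sigma$ maps every lattice of $\calU$ \emph{onto} the corresponding lattice of $\calO(1)$. Multiplication by $f$ is therefore a morphism $\calO(1)\to\calO(S-1)$, which gives the inequalities in statement 2. Evaluating $T\equiv_{v_s}\xi_s\sigma$ at a vector $u\in\calU_{v_s}$ with $\sigma(u)=1$ shows that $f$ has residue $\xi_s$ at $v_s$.
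\end{proof}

\section{Hankel matrices with prescribed anti-diagonals}\label{sec:hankel}

We now build a weighted field adapted to a given set $Z=\{n_1<n_2<\cdots\}$ of positive integers. Let $\bbK$ be an infinite field, and let $c\geq1$ and $S\geq c+2$ be integers such that
\begin{equation}\label{eq:gap}
c\,n_{j+1}>S\,n_j\qquad\text{for all }j.
\end{equation}
Fix distinct $x_1,\ldots,x_S\in\bbK$, together with constants $u_s\in\bbK^*$ and $b_{sj}\in\bbK$ to be chosen later. Consider the polynomial ring
\begin{equation*}
R=\bbK[x,t,y_1,y_2,\ldots],
\end{equation*}
with one variable $y_j$ for each element of $Z$, and let $\bbE$ be its field of fractions. Let $\delta$ be the total degree on $R$ for which
\begin{equation*}
\delta(x)=1,\qquad\delta(t)=S+1,\qquad\delta(y_j)=c.
\end{equation*}
Then $v_\infty=-\delta$ extends to a valuation of $\bbE$.

For each $s$, the ring $R$ is also a polynomial ring over $\bbK[t]$ in the variables
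\begin{equation}\label{eq:local}
x-x_s,\qquad y_j-u_st^{n_j}-b_{sj}\quad(j\geq1).
\end{equation}
Let $v_s(P)$ be the lowest ordinary total degree in these variables among the terms of $P$. This defines a valuation $v_s$ of $\bbE$, whose residue field contains $\bbK(t)$. The residue of $P\in R$ at $v_s$ is the polynomial in $t$ obtained by setting the variables \eqref{eq:local} to zero. Note also that $v_s(P|_{x=x_s})\geq v_s(P)$.

The gap condition enters only through the next lemma, which is a bound of Waldschmidt type for a monomial curve. Its proof is a lexicographic argument in the spirit of \cite{lex}.

\begin{lemma}\label{lem:mult}
Suppose that $P\in R$ is not divisible by $x-x_s$ and that $v_s(P|_{x=x_s})\geq k\geq1$. Then $\delta(P)>Sk$.
\end{lemma}
\begin{proof}
Write $y_0=t$ and $n_0=1$. In $P$, set $x=x_s$ and replace $y_j$ by $u_sy_j+b_{sj}$ for $j\geq1$. We obtain a nonzero polynomial $g\in\bbK[y_0,\ldots,y_m]$, for some $m$, with $\delta(g)\leq\delta(P)$. It lies in $I^k$, where $I$ is the ideal generated by the $y_j-y_0^{n_j}$. This ideal is homogeneous for the grading in which $y_j$ has grade $n_j$. Replacing $g$ by one of its nonzero homogeneous components, we may assume that
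\begin{equation}\label{eq:isobaric}
\textstyle\sum_i a_in_i\ \text{ is the same for all monomials }y_0^{a_0}\cdots y_m^{a_m}\text{ of }g.
\end{equation}

Put $g_0=g$. For $j=0,\ldots,m$, let $(y_j-1)^{\nu_j}$ be the exact power of $y_j-1$ that divides $g_j$, and put
\begin{equation*}
g_{j+1}=\frac{g_j}{(y_j-1)^{\nu_j}}\bigg|_{y_j=1}\in\bbK[y_{j+1},\ldots,y_m].
\end{equation*}
The nonzero constant $g_{m+1}$ is the coefficient of $\prod_j(y_j-1)^{\nu_j}$ in the expansion of $g$ at $(1,\ldots,1)$. All elements of $I$ vanish at this point, so
\begin{equation}\label{eq:nu}
\nu_0+\cdots+\nu_m\geq k.
\end{equation}

If a monomial occurs in $g_{j+1}$, then its coefficient in $g_j$ is a nonzero polynomial in $y_j$ divisible by $(y_j-1)^{\nu_j}$. The highest and lowest exponents of this polynomial differ by at least $\nu_j$. We can therefore build monomials of $g$ by choosing the exponents of $y_m,y_{m-1},\ldots,y_0$ in turn, taking at each step either the lowest or the highest one.

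Let $(a_0,\ldots,a_m)$ be obtained by always taking the lowest exponent. For a given $j$, let $(a'_0,\ldots,a'_m)$ be obtained by taking the lowest exponent at the indices above $j$ and the highest at the others. Then $a'_i=a_i$ for $i>j$, while $a'_j\geq a_j+\nu_j$ and $a'_i\geq\nu_i$ for $i<j$. By \eqref{eq:isobaric},
\begin{equation}\label{eq:partial}
\sum_{i<j}a_in_i\geq\sum_{i\leq j}\nu_in_i\qquad(0\leq j\leq m).
\end{equation}
In particular $\nu_0=0$, and so $m\geq1$ by \eqref{eq:nu}.

Put $\varepsilon_i=\delta(y_i)/n_i$ for $0\leq i<m$, and $\varepsilon_m=0$. This sequence is decreasing. Multiplying \eqref{eq:partial} by $\varepsilon_{j-1}-\varepsilon_j$ and summing over $1\leq j\leq m$, we get
\begin{equation*}
\delta(g)\geq\sum_{i<m}a_i\,\delta(y_i)=\sum_{i<m}a_in_i\varepsilon_i\geq\sum_{i=1}^m\nu_i\,n_i\varepsilon_{i-1}.
\end{equation*}
Here $n_1\varepsilon_0=(S+1)n_1>S$, and $n_i\varepsilon_{i-1}=cn_i/n_{i-1}>S$ for $i\geq2$ by \eqref{eq:gap}. The result now follows from \eqref{eq:nu}.
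\end{proof}

The ring $R$ is factorial. For each irreducible polynomial $P$ other than $x-x_1,\ldots,x-x_S$, taken up to a scalar, let $v_P$ be the $P$-adic valuation of $\bbE$ and put
\begin{equation}\label{eq:weight}
w_P=\delta(P)-\sum_{s=1}^Sv_s(P).
\end{equation}

\begin{lemma}\label{lem:weighted}
Give the places $v_1,\ldots,v_S,v_\infty$ weight one, and give each $v_P$ the weight $w_P$. Then $\bbE$ is a weighted field that satisfies the assumptions of Theorem~\ref{thm:relations}.
\end{lemma}
\begin{proof}
Let $k=\max_sv_s(P)$. If $k=0$, then $w_P=\delta(P)\geq1$. If $k\geq1$, then Lemma~\ref{lem:mult} gives $\delta(P)>Sk$, and again $w_P\geq1$.

It suffices to check the finiteness condition and \eqref{eq:product} on irreducible polynomials. The polynomial $x-x_s$ has valuation $1$ at $v_s$, valuation $-1$ at $v_\infty$, and valuation $0$ at every other place. Any other irreducible $P$ has valuation $0$ outside $v_P,v_1,\ldots,v_S,v_\infty$, and the left side of \eqref{eq:product} is $w_P+\sum_sv_s(P)-\delta(P)=0$.
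\end{proof}

Let $\bbD$ be the division ring attached to $\bbE$, and let $\lambda_s\in\bbD$ be the image under $\iota_{v_s}$ of the residue of $t$. We can describe all additive relations between polynomials in the individual $\lambda_s$.

\begin{proposition}\label{prop:relations}
Let $\xi_1,\ldots,\xi_S\in\bbK[t]$. Then $\sum_s\rho_s^{-1}\xi_s(\lambda_s)=0$ if and only if there exists $f\in\bbK[x,y_1,y_2,\ldots]$ with $\delta(f)\leq S-2$ such that
\begin{equation}\label{eq:values}
f\bigl(x_s,\;u_st^{n_1}+b_{s1},\;u_st^{n_2}+b_{s2},\;\ldots\bigr)=\xi_s(t)\qquad(1\leq s\leq S).
\end{equation}
\end{proposition}
\begin{proof}
Such a polynomial satisfies statement 2 of Theorem~\ref{thm:relations}, so the condition is sufficient. Conversely, let $f\in\bbE$ satisfy that statement. It is enough to prove that $f\in R$, since $\delta(f)\leq S-2<\delta(t)$ then prevents $t$ from occurring in $f$.

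We may assume $f\neq0$. As $f$ has no pole at the places $v_P$, we can write
\begin{equation*}
f=Q\prod_{s=1}^S(x-x_s)^{-e_s},
\end{equation*}
where $e_s\in\bbZ$ and $Q\in R$ is divisible by none of the $x-x_s$. Choose $s$ so that $e=e_s$ is maximal, and suppose that $e\geq1$. From $\delta(f)\leq S-2$ we get $\delta(Q)\leq Se+S-2$.

On the other hand, $Q/(x-x_s)^e=f\prod_{s'\neq s}(x-x_{s'})^{e_{s'}}$ lies in $O_{v_s}$, and its residue $\eta(t)$ is a scalar multiple of $\xi_s(t)$. Hence
\begin{equation*}
v_s\bigl(Q-\eta(t)(x-x_s)^e\bigr)\geq e+1.
\end{equation*}
Setting $x=x_s$ gives $v_s(Q|_{x=x_s})\geq e+1$. Lemma~\ref{lem:mult} then yields $\delta(Q)>Se+S$, a contradiction. Therefore all $e_s$ are at most $0$, and $f\in R$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\bbK$ be an infinite field, let $q>1$, and put
\begin{equation*}
S=2+\left\lceil\frac{2}{q-1}\right\rceil.
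\end{equation*}
Let $Z=\{n_1<n_2<\cdots\}$ be $q$-lacunary, let $\beta_1,\beta_2,\ldots\in\bbK$, and let $\gamma_1,\ldots,\gamma_S\in\bbK^*$. There exist a division ring $\bbD$ with $\bbK$ in its center and elements $\lambda_1,\ldots,\lambda_S\in\bbD$ such that the sequence $h_n=\sum_s\gamma_s\lambda_s^n$, $n\geq1$, satisfies
\begin{equation*}
h_{n_j}=\beta_j\ \text{ for all }j,\qquad h_n\notin\bbK\ \text{ for all }n\notin Z.
\end{equation*}
Its Hankel matrix has rank at most $S$.
\end{theorem}
\begin{proof}
Take $c=S-2$. Then $cq\geq c+2=S$, so \eqref{eq:gap} holds. With $\rho_s$ as in \eqref{eq:rho}, choose
\begin{equation*}
u_s=\rho_s\gamma_s,\qquad b_{1j}=-\rho_1\beta_j,\qquad b_{sj}=0\quad(s\geq2).
\end{equation*}
Proposition~\ref{prop:relations} with $f=y_j$ gives $\sum_s\gamma_s\lambda_s^{n_j}-\beta_j=0$.

Now suppose that $h_n=\beta\in\bbK$ for some $n\geq1$. Apply Proposition~\ref{prop:relations} to $\xi_1=u_1t^n-\rho_1\beta$ and $\xi_s=u_st^n$ for $s\geq2$. The resulting polynomial has $\delta(f)\leq c$, so it is of the form $f=f_0(x)+\sum_ja_jy_j$ with $a_j\in\bbK$. For $s=S$, equation \eqref{eq:values} reads
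\begin{equation*}
f_0(x_S)+u_S\sum_ja_jt^{n_j}=u_St^n,
\end{equation*}
and hence $n\in Z$. The rank bound was noted after \eqref{eq:powersum}.
\end{proof}

\begin{corollary}\label{cor:sml}
In every characteristic, every lacunary set is the zero set of a sequence that satisfies a left and a right LRR over some division ring. If $Z$ is $3$-lacunary and $1\in Z$, then there is a division ring of any prescribed characteristic with elements $a,b$ such that, for $n\geq1$,
\begin{equation*}
(a+b)^n=a^n+b^n\quad\Longleftrightarrow\quad n\in Z.
\end{equation*}
In particular, Theorem~\ref{thm:sml} fails for LRRs of order three over division rings of characteristic zero.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with all $\beta_j=0$, and use Lemma~\ref{lem:krylov}. For $q=3$ we have $S=3$. Take $(\gamma_1,\gamma_2,\gamma_3)=(1,1,-1)$, $a=\lambda_1$ and $b=\lambda_2$. Then $h_1=0$ gives $\lambda_3=a+b$. For the last assertion, take $\bbK=\bbQ$ and let $Z$ be the set in \eqref{eq:dream}, which is infinite and contains no infinite arithmetic progression.
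\end{proof}

The same construction also produces zero sets that are not lacunary.

\begin{theorem}\label{thm:sums}
Let $\bbK$ be an infinite field, let $S\geq3$ be an integer, and let $Z$ be $S$-lacunary. Over some division ring with $\bbK$ in its center, there is a sequence $h$ with $\rank(\bfH_\infty)\leq S$ such that $\calZ(h)$ is the set of positive integers that are sums of at most $S-2$ elements of $Z$, repetitions allowed.
\end{theorem}
\begin{proof}
Take $c=1$, $u_s=1$, $b_{sj}=0$ and $h_n=\sum_s\rho_s^{-1}\lambda_s^n$. If $n=n_{j_1}+\cdots+n_{j_\ell}$ with $\ell\leq S-2$, then Proposition~\ref{prop:relations} with $f=y_{j_1}\cdots y_{j_\ell}$ gives $h_n=0$. Conversely, if $h_n=0$, then $t^n=f(x_1,t^{n_1},t^{n_2},\ldots)$ for a polynomial $f$ of total degree at most $S-2$. Hence $n$ is such a sum.
\end{proof}

We finish with the limits of what is possible.

\begin{proposition}\label{prop:sharp}
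The following statements hold over every division ring.
\begin{enumerate}
\item If $\rank(\bfH_\infty)\leq2$, then $\calZ(h)$ is the union of a finite set and at most one infinite arithmetic progression.
\item For every $q>1$, there is an infinite $q$-lacunary set $Z$ such that $\calZ(h)=Z$ forces $\rank(\bfH_\infty)\geq1+\lceil1/(q-1)\rceil$. This is at least half the bound of Theorem~\ref{thm:main}.
\item For every sequence $q_j>1$ tending to $1$, there is a set with $n_{j+1}>q_jn_j$ for all $j$ that is not the zero set of any sequence with $\rank(\bfH_\infty)<\infty$.
\end{enumerate}
The sets in items 2 and 3 do not depend on the division ring.
\end{proposition}
\begin{proof}
1. If there are at least two zeros, choose zeros $e<e+d$ with $d$ as small as possible. By Lemma~\ref{lem:krylov}, all $e+jd$ with $j\geq0$ are zeros. By the choice of $d$, there are no other zeros beyond $e$.

2. Let $L=\lceil1/(q-1)\rceil$. The set $\{1,\ldots,L\}$ is $q$-lacunary because $L-1<1/(q-1)$. Extend it to an infinite $q$-lacunary set $Z$. If $\calZ(h)=Z$ and the rank were at most $L$, then Lemma~\ref{lem:krylov} would give $h=0$, a contradiction.

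3. For each $L\geq2$, we have $q_j<L/(L-1)$ for all large $j$. We can therefore build a set with the required ratios and with unbounded gaps that contains a block $d_L,2d_L,\ldots,Ld_L$ for every $L$. It contains arbitrarily long arithmetic progressions but no infinite one. By Lemma~\ref{lem:krylov}, it is not a zero set in finite rank.
\end{proof}

\section{Discussions}\label{sec:discussion}

\paragraph{Why a commutative field appears}
Let $S=3$ and let $\lambda_1,\lambda_2,\lambda_3$ lie in any division ring $\bbD$ with $\bbK$ in its center. The relation $\sum_s\rho_s^{-1}\lambda_s^n=0$ says that some polynomial in $\bbD[x]$ of degree at most one takes the value $\lambda_s^n$ at each $x_s$. The commutator of two such polynomials has degree at most two and vanishes at three central points, so it is zero. The zeros of the sequence thus give commuting linear polynomials, which the variables $y_j$ model. Heuristically, the weight \eqref{eq:weight} is the degree that remains in $P$ after its forced roots at $x_1,\ldots,x_S$ are removed. Representing coordinate functions by linear matrix pencils is a familiar idea in the linearization of forms \cite{vdb}.

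\paragraph{Comparison with fields and quaternions}
Every subset of $\{1,4,16,\ldots\}$ is a zero set in rank at most three. Most of these sets are not computable, so Derksen's description by finite automata \cite{derksen} also fails for division rings. For $Z=\{(S+1)^j\mid j\geq0\}$, Theorem~\ref{thm:sums} gives on the order of $(\log N)^{S-2}$ zeros up to $N$, in any characteristic. This matches the upper bound over fields of characteristic $p$ for zero sets without infinite progressions \cite[Corollary~1.11]{derksen}.

If $\bbD$ has characteristic zero and finite dimension over its center, then the coordinates of $h$ satisfy LRRs over the center, and Theorem~\ref{thm:sml} applies to each of them. Our counterexamples are therefore infinite-dimensional over their centers. The contrast with $\bbH$ also appears in Hankel matrix completion. A quaternion sequence of finite Hankel rank grows at most exponentially. Hence the real data $h_n=n!$ for $n\in\{1,4,16,\ldots\}$ have no completion of finite rank over $\bbH$. By Theorem~\ref{thm:main}, they have a completion of rank at most three over a division ring with $\bbR$ in its center.

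\paragraph{Open questions}
As over a field \cite[\S1]{derksen}, Lemma~\ref{lem:krylov} and Szemer\'edi's theorem show that a zero set without infinite arithmetic progressions has density zero. We do not know whether such a set can have $N^{\varepsilon}$ elements up to $N$ for some fixed $\varepsilon>0$, and in particular whether the squares form a zero set over a division ring. We also leave open whether, for finite $Z$, the division ring of Theorem~\ref{thm:main} can always be chosen finite-dimensional over its center.

\end{document}
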